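\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,bm}
\usepackage{geometry}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bz{\bm{\zeta}}
\def\bn{\bm{n}}
\def\O{\Omega}
\def\Ho{H^1_0(\Omega)}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\cZ{\mathcal{Z}}
\def\eps{\varepsilon}
\newcommand{\trinorm}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Parameter-Uniform DG Estimates for Optimal Control]{Error estimates uniform in the diffusion and the regularization for a discontinuous Galerkin discretization of a convection-dominated optimal control problem}
\author{Claude}
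\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the piecewise linear upwind interior penalty method for a distributed optimal control problem on a convex polygon, with diffusion $\eps\in(0,1]$ and regularization $\beta\in(0,1]$. The meshes are quasi-uniform and need not resolve any layer. For a desired state in $H^1$ we prove a global error bound of order $h^{1/2}+\beta^{1/16}h^{3/8}$, with a constant independent of $\eps$ and $\beta$, for the state and the scaled adjoint state in $L_2$ and in a weighted energy norm. The second term is absent if the desired state vanishes on the characteristic boundary. Rougher desired states are treated as well. We assume smooth coefficients with nonnegative effective reaction, that each side is strictly inflow, strictly outflow or characteristic, and that the convection field has no zero unless $\beta$ is small or the reaction is large. For a constant desired state on the unit square, meshes with interior edges transversal to the flow, and $h^4\le\beta\le1$, we show that the worst error over $\eps$ has exactly the order of the bound.
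\end{abstract}

\maketitle

\section{Introduction}

Let $\O\subset\mathbb{R}^2$ be a bounded convex polygon, let $y_d\in L_2(\O)$, and let $\eps,\beta\in(0,1]$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\O)$. This paper concerns the problem
\begin{equation}\label{eq:ocp}
(\bar y,\bar u)=\argmin_{(y,u)\in\Ho\times L_2(\O)}\Big[\frac12\|y-y_d\|^2+\frac\beta2\|u\|^2\Big]
\end{equation}
subject to $a_\eps(y,v)=(u,v)$ for all $v\in\Ho$, where
\begin{equation*}
a_\eps(y,v)=\eps(\nabla y,\nabla v)+(\bz\cdot\nabla y+\gamma y,v).
\end{equation*}
Put $\kappa=\beta^{1/2}$. By the first order optimality conditions (cf. \cite{Tro}), the pair $U=(p,y)=(-\kappa\bar u,\bar y)$ belongs to $[\Ho]^2$ and satisfies
\begin{equation}\label{eq:sys}
\cB_\eps((p,y),(q,z))=(f,q)+(g,z)\qquad\forall(q,z)\in[\Ho]^2
\end{equation}
with $(f,g)=(-y_d,0)$ and
\begin{equation}\label{eq:B}
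\cB_\eps((p,y),(q,z))=\kappa a_\eps(q,p)-(y,q)+(p,z)+\kappa a_\eps(y,z).
\end{equation}
Up to a common factor in the unknowns and the data, this is the balanced system of \cite{BLS,LS}. We allow a general right-hand side $F=(f,g)$, and we denote by $U_h=(p_h,y_h)$ the piecewise linear upwind discontinuous Galerkin (DG) approximation of $U$ on a quasi-uniform mesh of size $h$.

\subsection{Known error estimates for \eqref{eq:sys}}

Liu and Simoncini \cite[Theorem 4.1]{LS} proved that, if $\gamma-\frac12\nabla\cdot\bz\ge\gamma_0>0$, the energy norm of $U-U_h$ is at most
\begin{equation}\label{eq:LS}
C\big(\beta^{1/4}(\eps+h)^{1/2}h+h^2\big)\|U\|_{H^2(\O)}.
\end{equation}
The same bound was recently obtained for a dual-wind DG method \cite{BLLZ}. Both papers point out its limitation. Boundary layers can make $\|U\|_{H^2(\O)}$ as large as $\eps^{-3/2}$, and then, for $\beta=1$, \eqref{eq:LS} becomes $C(h/\eps+(h/\eps)^{3/2})$. This gives no convergence when $\eps\le h$.

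Leykekhman and Heinkenschloss \cite{LH} proved estimates for the same DG method in subdomains away from the layers. Roos and Reibiger \cite{RR} proved $\eps$-uniform estimates for a one-dimensional optimality system on Shishkin-type meshes. For the Poisson state equation and $\beta=h^4$, bounds in terms of $y_d$ alone are given in \cite{LLSY}. For a single convection-diffusion equation, global $\eps$-uniform estimates can be found in \cite{Lube,OS}, and Bouck and Walkington \cite{BW} recently proved that a piecewise constant hybridizable DG method converges as $(h,\eps)\to(0,0)$ for rough convection fields. We are not aware of a published global rate for \eqref{eq:sys} on quasi-uniform meshes that is uniform in $\eps$ and $\beta$.

\subsection{Difficulties of a parameter-uniform analysis}

For a single equation one suppresses the outflow layer with a weight that decreases along the flow \cite{JNP,EJ,Guz}. In \eqref{eq:sys} the two unknowns travel in opposite directions, so they need different weights. The layer of each unknown is a source for the other at its inflow boundary, where the weight of the latter is largest. Moreover, as $\beta\to0$ the coupling terms dominate and are the only source of uniform $L_2$ stability. They cannot be treated as a perturbation, and unequal weights destroy their cancellation.

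Our results hold under the following assumptions, where $\bn$ is the outer normal.
\begin{itemize}
\item[(A1)] $\bz\in[C^2(\mathbb{R}^2)]^2$, $\gamma\in W^{1,\infty}(\O)$, and $\mu:=\gamma-\frac12\nabla\cdot\bz\ge0$ in $\O$.
\item[(A2)] On each closed side of $\O$, the function $\bz\cdot\bn$ is positive, negative or identically zero. The unions of these sides are denoted by $\Gamma_+$, $\Gamma_-$ and $\Gamma_0$.
\item[(A3)] At least one of the following holds: (i) $\bz$ has no zero in $\bar\O$; (ii) $\mu\ge2|D\bz|$ in $\O$; (iii) $\beta\le\beta_0$, where $\beta_0=\beta_0(\O,\bz,\gamma)>0$ is fixed in the proof of Theorem \ref{thm:reg}.
\end{itemize}
They are satisfied on every convex polygon, for all $\beta\le1$, if $\bz$ and $\gamma\ge0$ are constant.

The paper makes two contributions. The first is a global error bound in terms of the data alone (Theorem \ref{thm:main}). For \eqref{eq:ocp} with $y_d\in H^1(\O)$ and $u_h=-p_h/\kappa$, it implies
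\begin{equation}\label{eq:intro}
\|\bar y-y_h\|+\beta^{1/2}\|\bar u-u_h\|\le C\Big(h^{1/2}\|y_d\|_{H^1(\O)}+\beta^{1/16}h^{3/8}\|y_d\|_{L_2(\Gamma_0)}\Big),
\end{equation}
with $C$ independent of $\eps$, $\beta$ and $h$. The theorem also controls gradients and jumps, with a weight that vanishes on the outflow boundary of each unknown, and it gives rates for discontinuous $y_d$. For $\beta=1$ and $H^1$ data its full form replaces $h/\eps+(h/\eps)^{3/2}$ by
\begin{equation*}
\frac{h}{(h+\eps)^{1/2}}+\frac{h^{3/2}}{(h^{3/4}+\eps^{1/2})^{3/2}}.
\end{equation*}
The method is that of \cite{LS}, without modification. For solutions without layers, \eqref{eq:LS} remains the better estimate, and it needs neither (A2) nor (A3). The main new ingredient here is a regularity theorem for the coupled system (Theorem \ref{thm:reg}). It rests on two weights whose derivatives are reciprocal, so that the product of the two convective gains dominates the coupling.

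The second contribution is a matching lower bound (Theorem \ref{thm:lower}). Take $y_d=1$ and $\bz=(1,0)^t$ on the unit square, a constant $\gamma\ge0$, and meshes whose interior edges are uniformly transversal to $\bz$. For small $h$ and every $\beta\in[h^4,1]$, the supremum over $\eps$ of the left-hand side of \eqref{eq:intro} is then comparable to $h^{1/2}+\beta^{1/16}h^{3/8}$.

Several ideas are borrowed. The test function $(p-y,p+y)$ is taken from \cite{BLS,LS}, and the use of the shifted form $(\cdot,\cdot)+\kappa a_\eps(\cdot,\cdot)$ is suggested by the preconditioner of Pearson and Wathen \cite{PW}. Projected weighted test functions are used for DG methods in \cite{Guz,AM}. Comparison with a problem of larger diffusion appears in \cite{EJ,JSW}, and the diffusion $h^{3/2}$ and crosswind width $h^{3/4}$ that we obtain for $\beta=1$ are those of Johnson, Schatz and Wahlbin \cite{JSW}. The exponent $3/8$ is also the $L_2$ rate of third order difference schemes for transported jumps \cite{BTW}. That unfavorable meshes reduce the order of upwind DG methods was shown by Peterson \cite{Pet}.

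Section \ref{sec:cont} proves the regularity theorem. Section \ref{sec:disc} describes the DG method and its weighted stability. The upper bounds are derived in Section \ref{sec:conv} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:end} lists some open questions.

We write $A\lesssim B$ for $A\le CB$, and $A\approx B$ if also $B\lesssim A$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\O$, $\bz$, $\gamma$, the penalty parameter, and the shape regularity and quasi-uniformity of the meshes. The norms of $L_2(D)$ and $H^1(\O)$ are $\|\cdot\|_D$ and $\|\cdot\|_1$. Assumptions (A1)--(A3) are in force throughout.

\section{Continuous Problem}\label{sec:cont}

In this section the diffusion is a number $\nu>0$ such that
\begin{equation*}
\delta:=(\kappa\nu)^{1/2}\le1 .
\end{equation*}
Let $U_\nu=(p_\nu,y_\nu)$ solve \eqref{eq:sys} with $\nu$ in place of $\eps$. It exists and is unique, because
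\begin{equation}\label{eq:coer}
\cB_\nu((p,y),(p-y,p+y))=\|p\|^2+\|y\|^2+\kappa a_\nu(p,p)+\kappa a_\nu(y,y)
\end{equation}
and $\kappa a_\nu(v,v)\ge\delta^2\|\nabla v\|^2$. Since $\O$ is convex, every $v\in\Ho$ with $\Delta v\in L_2(\O)$ satisfies $\|v\|_{H^2(\O)}\lesssim\|\Delta v\|$ (cf. \cite{Gri}). Hence $U_\nu\in[H^2(\O)]^2$ and, with $\gamma^*=\gamma-\nabla\cdot\bz$,
\begin{subequations}\label{eq:strong}
\begin{align}
-\delta^2\Delta y_\nu+\kappa(\bz\cdot\nabla y_\nu+\gamma y_\nu)+p_\nu&=g,\label{eq:sy}\\
-\delta^2\Delta p_\nu+\kappa(-\bz\cdot\nabla p_\nu+\gamma^*p_\nu)-y_\nu&=f.\label{eq:sp}
\end{align}
\end{subequations}

\subsection{Energy estimates}

We measure the data by the $K$-functional
\begin{equation*}
K(t,F)=\inf_{W\in[\Ho]^2}\big(\|F-W\|+t\|W\|_1\big).
\end{equation*}
The strip $\O_t=\{x\in\O:\operatorname{dist}(x,\partial\O)<t\}$ satisfies $\|F\|_{\O_t}\lesssim t^{1/2}\|F\|_1$. The choice $W=\min\{1,\operatorname{dist}(\cdot,\partial\O)/t\}F$ therefore gives
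\begin{equation}\label{eq:KH1}
K(t,F)\lesssim t^{1/2}\|F\|_1\qquad(0<t\le2).
\end{equation}

\begin{lemma}\label{lem:energy}
Let $F\in[L_2(\O)]^2$ and $K=K(\kappa+\delta,F)$. Then
\begin{align}
\|U_\nu\|+\delta\|\nabla U_\nu\|&\lesssim\|F\|,\label{eq:en1}\\
\|p_\nu-g\|+\|y_\nu+f\|+\delta\|\nabla U_\nu\|&\lesssim K,\label{eq:en2}\\
\delta^2\|U_\nu\|_{H^2(\O)}&\lesssim(1+\kappa/\delta)K.\label{eq:en3}
\end{align}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:coer}. Let $W=(W_1,W_2)\in[\Ho]^2$ and $U'=(p_\nu-W_2,y_\nu+W_1)$. For $V=(q,z)\in[\Ho]^2$, integrating the convective part of $a_\nu(q,W_2)$ by parts, we find
\begin{align*}
\cB_\nu(U',V)&=(F-W,V)-\kappa a_\nu(q,W_2)+\kappa a_\nu(W_1,z)\\
&\lesssim\big(\|F-W\|+(\kappa+\delta)\|W\|_1\big)\big(\|V\|+\delta\|\nabla V\|\big).
\end{align*}
Now \eqref{eq:coer} and the triangle inequality give \eqref{eq:en2}. Finally, \eqref{eq:strong} and the Poincar\'e inequality give $\delta^2\|\Delta U_\nu\|\lesssim K+\kappa\|\nabla U_\nu\|$, which implies \eqref{eq:en3}.
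\end{proof}

\subsection{An invariant metric and two integral formulas}

For a symmetric matrix field $G$ let
\begin{equation*}
S=\tfrac12\big((D\bz)G+G(D\bz)^t-(\bz\cdot\nabla)G\big),\qquad(D\bz)_{ij}=\partial_j\zeta_i .
\end{equation*}

\begin{lemma}\label{lem:G}
If $\bz$ has no zero in $\bar\O$, there is a symmetric positive definite $G\in[C^1(\bar\O)]^{2\times2}$ with $S=0$.
\end{lemma}

\begin{proof}
Let $\O'$ be a bounded convex open neighborhood of $\bar\O$ whose closure contains no zero of $\bz$. This closure contains no periodic orbit, since such an orbit would enclose a zero. By the Poincar\'e--Bendixson theorem, the trajectory $X_t(x)$ of any $x\in\bar\O$ reaches $\partial\O'$ in both time directions, at first times $t_-<0<t_+$. For small $s_0$ the map $\Theta(t,s)=X_t(x+s\bz(x)^\perp)$ is a $C^2$ diffeomorphism of $[t_-,t_+]\times[-s_0,s_0]$ onto its image, and it maps the ends $t=t_\pm$ outside $\bar\O$.

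Choose $0\le\eta\in C_c^\infty(-s_0,s_0)$ with $\eta(0)=1$. Define $G_x$ by $G_x\circ\Theta=\eta(s)D\Theta(D\Theta)^t$ on the image and by zero elsewhere. On $\bar\O$ this field is $C^1$ and positive semidefinite, and it is definite near $x$. It has $S=0$ because $\partial_tD\Theta=(D\bz)D\Theta$. By compactness, a finite sum of such fields is positive definite on $\bar\O$.
\end{proof}

We use this $G$ in case (i) of (A3), and $G=I$ otherwise. In the latter case $|S|\le|D\bz|$. We write $|\xi|_G^2=G\xi\cdot\xi$. The next lemma contains weighted forms of the classical identities of Rellich and Miranda--Talenti.

\begin{lemma}\label{lem:ident}
Let $u,v\in H^2(\O)\cap\Ho$ and let $\omega\ge0$ be Lipschitz. Then
\begin{equation}\label{eq:rellich}
\begin{aligned}
&-\int_\O\Big[(\bz\cdot\nabla u)\nabla\cdot(\omega G\nabla v)+(\bz\cdot\nabla v)\nabla\cdot(\omega G\nabla u)\Big]\\
&\qquad=\int_\O\big(2\omega S-\nabla\cdot(\omega\bz)G\big)\nabla u\cdot\nabla v-\int_{\partial\O}\omega(\bz\cdot\bn)G\nabla u\cdot\nabla v
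\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:acute}
\int_\O\omega\,\Delta u\,(G:D^2u)\ge c\int_\O\omega|D^2u|^2-C\int_\O(\omega+|\nabla\omega|)|\nabla u||D^2u|.
\end{equation}
\end{lemma}

\begin{proof}
Both sides of \eqref{eq:rellich} are symmetric, so we may take $u=v$. We integrate by parts, insert
\begin{equation*}
2G\nabla u\cdot\nabla(\bz\cdot\nabla u)=2S\nabla u\cdot\nabla u+\bz\cdot\nabla|\nabla u|_G^2,
\end{equation*}
and integrate the last term by parts. Since $\nabla u$ is normal on $\partial\O$, we have $(\bz\cdot\nabla u)(G\nabla u\cdot\bn)=(\bz\cdot\bn)|\nabla u|_G^2$ there, and \eqref{eq:rellich} follows.

By the Cayley--Hamilton theorem,
\begin{equation}\label{eq:CH}
\Delta u\,(G:D^2u)=\tr\big(G(D^2u)^2\big)+(\tr G)\det D^2u .
\end{equation}
For a smooth vector field $V$, put $V^\sharp=(\nabla\cdot V)V-(V\cdot\nabla)V$, so that $\nabla\cdot V^\sharp=2\det DV$. On a straight side with tangent $\tau$ we have $V^\sharp\cdot\bn=V_n\partial_\tau V_\tau-V_\tau\partial_\tau V_n$. If $V_\tau=0$ on $\partial\O$, it follows that $2\int_\O\varphi\det DV=-\int_\O\nabla\varphi\cdot V^\sharp$ for every Lipschitz $\varphi$. This extends by density to all $H^1$ fields with $V_\tau=0$: one cuts off near the vertices, which have zero capacity, and approximates the two components separately near each side. Taking $V=\nabla u$ and $\varphi=\omega\tr G$, we obtain \eqref{eq:acute} from \eqref{eq:CH}.
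\end{proof}

\subsection{Weights}

For the $j$th side of $\O$, with outer normal $\bn_j$, let $d_j$ be the affine function that vanishes on it and has gradient $-\bn_j$. By convexity, the zero set of $d_j$ in $\bar\O$ is this side. By (A2) there are $r_0\in(0,1]$ and $\alpha>0$ such that, for each side in $\Gamma_\pm$, we have $\pm\bz\cdot\bn_j\ge\alpha$ on $\bar\O\cap\{d_j\le r_0\}$. Let $d_\pm$ be the minimum of $r_0$ and of the functions $d_j$ belonging to sides in $\Gamma_\pm$. Then
\begin{equation}\label{eq:d}
|\nabla d_\pm|=1\quad\text{and}\quad\mp\bz\cdot\nabla d_\pm\ge\alpha\qquad\text{a.e. in }\{d_\pm<r_0\}.
\end{equation}
For $\rho\ge0$ and a number $h\in(0,\delta]$, which will later be the mesh size, we define
\begin{equation}\label{eq:weights}
w^\pm_\rho=\min\Big\{1,\frac{d_\pm+\rho}{r_0\kappa}\Big\},\qquad
\vartheta_\pm=\Big(\frac{d_\pm+\nu}{d_\pm+\nu+h}\Big)^2 .
\end{equation}
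These weights appear in the statements. The proof of the regularity theorem uses the following ones.

\begin{lemma}\label{lem:weights}
Let $\Lambda\ge1/r_0$, $h\le\delta$ and $\Lambda^2(h+\nu)\le\kappa$. Put $r=\kappa/\Lambda$ and $\Sigma=\{\min(d_+,d_-)<r\}$. There are Lipschitz functions $\omega_\pm$, $\chi$ with $0<\chi\le\omega_\pm\le2$ and bounded functions $b_\pm\ge0$ such that $\omega_\pm=\chi=1$ and $b_\pm=0$ outside $\Sigma$, and almost everywhere
\begin{gather}
\mp\kappa\,\bz\cdot\nabla\omega_\pm\ge\alpha b_\pm,\label{eq:W1}\\
\kappa(|\nabla\omega_\pm|+|\nabla\chi|)\le Cb_\pm,\qquad\nu(|\nabla\omega_\pm|+|\nabla\chi|)\le C\Lambda^{-1}\omega_\pm,\label{eq:W2}\\
\omega_\pm\le C\Lambda^{-1}b_\pm\quad\text{and}\quad\omega_++\omega_-\le C\Lambda^{-1}(b_+b_-)^{1/2}\quad\text{in }\Sigma,\label{eq:W3}\\
\vartheta_\pm\le C(\omega_\pm+b_\pm),\qquad\vartheta_\pm w^\pm_\nu\le C\omega_\pm,\label{eq:W4}\\
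\kappa\,\omega_\pm\le C\Lambda^4\nu^3(\nu+h)^{-2}\quad\text{on }\Gamma_\pm.\label{eq:W5}
\end{gather}
The constant $C$ does not depend on $\Lambda$.
\end{lemma}

\begin{proof}
The hypotheses give $r\le r_0$, $h\le r$, $\Lambda\nu\le r$ and $h^2\le\Lambda\nu r$. The function $\Phi(\tau)=\tau^3/(\tau+h)^2$ satisfies $\Phi/\tau\le\Phi'\le\min\{1,3\Phi/\tau\}$ and $r/4\le\Phi(r+\Lambda\nu)\le2r$. For $0\le t<r$ we write $\tau=t+\Lambda\nu$ and define
\begin{equation*}
\phi(t)=\frac{\Phi(\tau)}{\Phi(r+\Lambda\nu)},\qquad\psi(t)=1+\frac1{8r^2}\int_t^r\frac{ds}{\phi'(s)} .
\end{equation*}
For $t\ge r$ we put $\phi=\psi=1$ and $\phi'=\psi'=0$. On $[0,r)$ we have
\begin{equation}\label{eq:phi}
\phi\ge\frac{\Phi(\tau)}{2r},\qquad\frac1{2r}\max\Big\{\phi,\frac{\tau^2}{(\tau+h)^2}\Big\}\le\phi'\le\frac4r,\qquad\nu\phi'\le\frac{3\phi}\Lambda .
\end{equation}
In particular $1/\phi'\le4r(1+h^2/\tau^2)$, and the integral of this bound over $(0,r)$ is at most $4r(r+h^2/(\Lambda\nu))\le8r^2$. Hence $1\le\psi\le2$, and on $[0,r)$
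\begin{equation}\label{eq:psi}
\phi'|\psi'|=\frac1{8r^2},\qquad|\psi'|\ge\frac1{32r}\ge\frac{\phi'}{128},\qquad\nu|\psi'|\le\frac\nu{2r}+\frac{h^2}{2\Lambda^2\nu r}\le\frac1\Lambda .
\end{equation}
Let the subscript $\pm$ on $\phi,\psi,\phi',\psi'$ denote composition with $d_\pm$, and set
\begin{equation*}
\omega_\pm=\phi_\pm\psi_\mp,\qquad\chi=\phi_+\phi_-,\qquad b_\pm=\kappa\big(\phi'_\pm+\phi_\pm|\psi'_\mp|\big).
\end{equation*}
Since $\phi$ increases and $\psi$ decreases, \eqref{eq:W1} follows from \eqref{eq:d}. The bounds \eqref{eq:W2}, \eqref{eq:W4} and the first part of \eqref{eq:W3} follow from \eqref{eq:phi}, \eqref{eq:psi} and $\kappa=\Lambda r$. In $\Sigma$, the identity in \eqref{eq:psi} gives
\begin{equation*}
b_+b_-\ge\frac{\Lambda^2}8\big(\phi_-1_{\{d_+<r\}}+\phi_+1_{\{d_-<r\}}\big)\ge\frac{\Lambda^2}8\max\{\phi_+,\phi_-\},
\end{equation*}
because $\phi_\pm=1$ where $d_\pm\ge r$. As $\omega_\pm\le2\phi_\pm\le2$, this proves the second part of \eqref{eq:W3}. On $\Gamma_\pm$ we have $\omega_\pm\le2\phi(0)\le8\Phi(\Lambda\nu)/r$, which gives \eqref{eq:W5}.
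\end{proof}

\subsection{Weighted regularity}

\begin{theorem}\label{thm:reg}
Assume {\rm(A1)--(A3)}, $0<\kappa\le1$, $0<h\le\delta\le1$ and $F\in[H^1(\O)]^2$. Then
\begin{equation}\label{eq:reg}
\int_\O\vartheta_+\big(|\nabla y_\nu|^2+\delta^2w^+_\nu|D^2y_\nu|^2\big)+\int_\O\vartheta_-\big(|\nabla p_\nu|^2+\delta^2w^-_\nu|D^2p_\nu|^2\big)\lesssim\cN^2,
\end{equation}
where, with $K=K(\kappa+\delta,F)$,
\begin{equation}\label{eq:N}
\cN^2=\|F\|_1^2+\frac1\delta\|F\|_{\Gamma_0}^2+\frac\nu{(\nu+h)^2}\Big(\|F\|_{\partial\O}^2+\frac{K^2}\kappa\Big).
\end{equation}
\end{theorem}

\begin{proof}
We will fix a small $\theta\in(0,\frac12]$ and then a large $\Lambda\ge1/r_0$, both depending only on $\O$, $\bz$ and $\gamma$.

Suppose first that $\kappa<\Lambda^2(h+\nu)$. Then $\kappa/\delta\le\Lambda^2(1+\delta/\kappa)$, so $\kappa\le2\Lambda^2\delta$ and $h\le\delta=\nu\kappa/\delta\le2\Lambda^2\nu$. By \eqref{eq:en2} and \eqref{eq:en3}, the left-hand side of \eqref{eq:reg} is at most a $\Lambda$-dependent multiple of $K^2/(\kappa\nu)$, and hence of $\cN^2$.

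From now on let $\Lambda^2(h+\nu)\le\kappa$, so that $\delta\le\kappa$ and Lemma \ref{lem:weights} applies. Write $Y=\nabla y_\nu$, $P=\nabla p_\nu$ and
\begin{align*}
X_0&=\int_\O\big(\omega_+|Y|^2+\omega_-|P|^2\big),&X_1&=\int_\O\big(b_+|Y|^2+b_-|P|^2\big),\\
X_2&=\delta^2\!\int_\O\big(\omega_+|D^2y_\nu|^2+\omega_-|D^2p_\nu|^2\big),&X_3&=\kappa\int_{\Gamma_+\cup\Gamma_-}\!\big(\omega_+|Y|^2+\omega_-|P|^2\big).
\end{align*}
We multiply \eqref{eq:sy} by $-\nabla\cdot V_+$ and \eqref{eq:sp} by $-\nabla\cdot V_-$, where
\begin{equation*}
V_+=G(\omega_+Y+\theta\chi P),\qquad V_-=G(\omega_-P-\theta\chi Y),
\end{equation*}
and integrate the sum. We apply \eqref{eq:rellich} to the convective terms and integrate the zeroth order terms by parts. The result is $I_1+\int_\O Q+I_2=I_3$, where
\begin{align*}
I_1&=\delta^2(\Delta y_\nu,\nabla\cdot V_+)+\delta^2(\Delta p_\nu,\nabla\cdot V_-),\\
Q&=-\tfrac\kappa2(\bz\cdot\nabla\omega_+)|Y|_G^2+\tfrac\kappa2(\bz\cdot\nabla\omega_-)|P|_G^2+\theta\chi\big(|Y|_G^2+|P|_G^2\big)\\
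&\quad+\big(\omega_+-\omega_--\theta\kappa\,\bz\cdot\nabla\chi\big)GY\cdot P\\
&\quad+\kappa\omega_+(\mu G+S)Y\cdot Y+\kappa\omega_-(\mu G-S)P\cdot P+2\theta\kappa\chi\,SY\cdot P,\\
I_2&=-\frac\kappa2\int_{\partial\O}(\bz\cdot\bn)\big(\omega_+|Y|_G^2-\omega_-|P|_G^2+2\theta\chi\,GY\cdot P\big),\\
I_3&=(\nabla g-\kappa y_\nu\nabla\gamma,V_+)+(\nabla f-\kappa p_\nu\nabla\gamma^*,V_-)-\int_{\partial\O}(gV_++fV_-)\cdot\bn .
\end{align*}
Until $\theta$ and $\Lambda$ are fixed, $c$ and $C$ are independent of them.

\emph{The term $I_1$.} By \eqref{eq:W2} and $\delta^2=\kappa\nu$,
\begin{equation*}
\delta^2|\nabla\omega_\pm|^2\le C\Lambda^{-1}\omega_\pm b_\pm,\qquad\delta^2|\nabla\chi|^2\le C\Lambda^{-1}\omega_\pm b_\mp .
\end{equation*}
We use \eqref{eq:acute} for the two diagonal second order terms, $\chi\le(\omega_+\omega_-)^{1/2}$ for the mixed ones, and \eqref{eq:en1} for the lower order terms in which no weight is differentiated. This gives
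\begin{equation}\label{eq:I1}
I_1\ge(c-C\theta)X_2-CX_2^{1/2}\big(\Lambda^{-1/2}X_1^{1/2}+\|F\|\big).
\end{equation}

\emph{The term $Q$.} In $\Sigma$ we apply \eqref{eq:W1} to the first line of $Q$, and \eqref{eq:W2} and \eqref{eq:W3} to the other two lines, to obtain
\begin{equation}\label{eq:Q}
Q\ge(c-C\theta-C\Lambda^{-1})\big(b_+|Y|^2+b_-|P|^2\big).
\end{equation}
We fix $\theta$ so that $C\theta\le c/2$ in \eqref{eq:I1} and \eqref{eq:Q}. Outside $\Sigma$ the weights equal one. There $Q\ge\theta(|Y|_G^2+|P|_G^2)$ in case (i) of (A3), and otherwise
\begin{equation*}
Q\ge\big(\theta+\kappa\mu-2\kappa|D\bz|\big)\big(|Y|^2+|P|^2\big).
\end{equation*}
The first factor is at least $\theta/2$ in case (ii). The same holds in case (iii) if we choose $\beta_0$ with $4\beta_0^{1/2}\|D\bz\|_{L_\infty(\O)}\le\theta$. We can now fix $\Lambda$ so large that \eqref{eq:I1}, \eqref{eq:Q} and \eqref{eq:W3} yield
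\begin{equation}\label{eq:bulk}
I_1+\int_\O Q\ge c(X_0+X_1+X_2)-C\|F\|^2 .
\end{equation}

\emph{The term $I_2$.} The integrand vanishes on $\Gamma_0$, and $2\theta\chi|GY\cdot P|\le\frac12(\omega_+|Y|_G^2+\omega_-|P|_G^2)$. The terms of unfavorable sign are therefore those with $\omega_\pm$ on $\Gamma_\pm$. By the multiplicative trace inequality and Lemma \ref{lem:energy},
\begin{equation*}
\|\nabla U_\nu\|_{\partial\O}^2\lesssim\|\nabla U_\nu\|\,\|U_\nu\|_{H^2(\O)}\lesssim\kappa\delta^{-4}K^2=\kappa^{-1}\nu^{-2}K^2 .
\end{equation*}
Together with \eqref{eq:W5}, this gives
\begin{equation}\label{eq:I2}
I_2\ge cX_3-C\frac{\nu}{(\nu+h)^2}\frac{K^2}\kappa .
\end{equation}

\emph{The term $I_3$.} The trace theorem in $W^{1,1}(\O)$, \eqref{eq:W2} and $\delta\le\kappa$ imply
\begin{equation*}
\int_{\Gamma_0}\big(\omega_+|Y|^2+\omega_-|P|^2\big)\lesssim X_0+\frac{X_1}\kappa+\frac{(X_0X_2)^{1/2}}\delta\lesssim\frac{X_0+X_1+X_2}\delta .
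\end{equation*}
Using also \eqref{eq:en1}, we obtain
\begin{equation}\label{eq:I3}
|I_3|\lesssim\big(\|F\|_1+\delta^{-1/2}\|F\|_{\Gamma_0}+\kappa^{-1/2}\|F\|_{\partial\O}\big)(X_0+X_1+X_2+X_3)^{1/2}.
\end{equation}

Since $\nu\le\kappa$ and $h^2\le\kappa\nu$, we have $\kappa^{-1}\le4\nu/(\nu+h)^2$. Hence \eqref{eq:bulk}--\eqref{eq:I3} give $X_0+X_1+X_2\lesssim\cN^2$, and \eqref{eq:reg} follows from \eqref{eq:W4}.
\end{proof}

\section{Discrete Problem}\label{sec:disc}

Let $\cT_h$ be a conforming, shape regular and quasi-uniform triangulation of $\O$ with largest element diameter $h\le r_0/4$. Its edges form the set $\cE_h$, its interior edges the set $\cE_h^i$, and $h_e$ is the length of $e$. Each edge carries a unit normal $\bn$, which points outward on $\partial\O$. On an interior edge, $[v]$ is the trace from the element that $\bn$ leaves minus the other trace, $\{v\}$ is the mean of the two traces, and $v^{\rm down}$ is the trace from the element that $\bz$ enters. On a boundary edge $[v]=\{v\}=v$. The space of discontinuous piecewise linear functions is $V_h$, and $\pi_h$ is the $L_2$ projection onto it. Derivatives of functions in $V_h$ are taken elementwise.

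\subsection{The discontinuous Galerkin method}

Let $a_h=\eps a_h^{\rm sip}+a_h^{\rm ar}$, where
\begin{align*}
a_h^{\rm sip}(u,v)&=(\nabla u,\nabla v)-\sum_{e\in\cE_h}\int_e\Big(\{\bn\cdot\nabla u\}[v]+\{\bn\cdot\nabla v\}[u]-\frac\sigma{h_e}[u][v]\Big),\\
a_h^{\rm ar}(u,v)&=(\bz\cdot\nabla u+\gamma u,v)-\sum_{e\in\cE_h^i}\int_e(\bz\cdot\bn)[u]v^{\rm down}-\int_{\Gamma_-}(\bz\cdot\bn)uv .
\end{align*}
Define $\cB_h$ by \eqref{eq:B} with $a_h$ in place of $a_\eps$. The method of \cite{LH,LS} determines $U_h\in V_h^2$ from
\begin{equation}\label{eq:dg}
\cB_h(U_h,(q,z))=(f,q)+(g,z)\qquad\forall(q,z)\in V_h^2 .
\end{equation}
We take the penalty parameter $\sigma$ so large that
\begin{equation}\label{eq:sip}
\begin{aligned}
&\int_\O w|\nabla v|^2-\sum_{e\in\cE_h}\int_ew\Big(2\{\bn\cdot\nabla v\}[v]-\frac\sigma{h_e}[v]^2\Big)\\
&\qquad\ge\frac12\int_\O w|\nabla v|^2+\frac12\sum_{e\in\cE_h}\int_e\frac w{h_e}[v]^2
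\end{aligned}
\end{equation}
for all $v\in V_h$ and all continuous $w>0$ that vary by at most a factor of two on each element. By the discrete trace inequality, the threshold for $\sigma$ depends only on the shape regularity. The weights $w^\pm_\rho$ with $\rho\ge h$ are of this kind.

For a continuous weight $w\ge0$ we define
\begin{equation*}
|v|_w^2=\kappa\eps\int_\O w|\nabla v|^2+\kappa\sum_{e\in\cE_h}\int_ew\Big(\frac\eps{h_e}+|\bz\cdot\bn|\Big)[v]^2,\qquad\trinorm{v}_w^2=\|v\|^2+|v|_w^2,
\end{equation*}
and, if $w>0$, also $\trinorm{v}_{w,*}^2=\|v/w\|^2+|v|_{1/w}^2$. The error will be measured in
\begin{equation}\label{eq:norm}
\trinorm{(q,z)}=\trinorm{q}_{w_0^-}+\trinorm{z}_{w_0^+}.
\end{equation}

\begin{remark}
The $L_2$ part of \eqref{eq:norm} carries no weight. The remaining terms are those of the energy norm in \cite{LS}, without the edge averages of normal derivatives. Their weight equals one except in a strip of width $r_0\beta^{1/2}$ along the outflow boundary of the respective unknown.
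\end{remark}

\subsection{Weighted properties of $a_h(\cdot,\cdot)$}

Elementwise integration by parts gives three standard facts (cf. \cite{DE}). First, the method is consistent:
\begin{equation}\label{eq:consist}
a_h(u,v)=(-\eps\Delta u+\bz\cdot\nabla u+\gamma u,v)\qquad\forall u\in H^2(\O)\cap\Ho,\ v\in V_h .
\end{equation}
Second, for Lipschitz $w$ and $u\in V_h+\Ho$,
\begin{equation}\label{eq:arw}
a_h^{\rm ar}(u,wu)=\int_\O\big(\mu w-\tfrac12\bz\cdot\nabla w\big)u^2+\frac12\sum_{e\in\cE_h}\int_ew|\bz\cdot\bn|[u]^2 .
\end{equation}
Third, the transpose of $a_h$ is the DG form with the coefficients $(-\bz,\gamma^*)$. This substitution preserves $\mu$ and exchanges $\Gamma_+$ and $\Gamma_-$. Every estimate below for the state therefore has a counterpart for the adjoint state, with the signs of the weights reversed.

Let $\cA_h(u,v)=(u,v)+\kappa a_h(u,v)$ and $\cA(u,v)=(u,v)+\kappa a_\eps(u,v)$.

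\begin{lemma}\label{lem:infsup}
Let $w=w^+_\rho$. If $\rho\ge h+\eps$, then
\begin{equation*}
\trinorm{u}_w\lesssim\sup_{v\in V_h\setminus\{0\}}\frac{\cA_h(u,v)}{\trinorm{v}_{w,*}}\qquad\forall u\in V_h .
\end{equation*}
If $\rho\ge\eps$, the same holds with $\Ho$ and $\cA$ in place of $V_h$ and $\cA_h$.
\end{lemma}

\begin{proof}
Since $w^+_\rho\le w^+_{N\rho}\le Nw^+_\rho$ for $N\ge1$, we may replace $w$ by $w^+_{N\rho}$, with $N$ a large constant. If $N\rho\ge r_0\kappa$, then $w=1$ and we take $v=u$. Otherwise $m=(r_0\kappa)^{-1}$ is a Lipschitz constant of $w$, and $w\ge N\rho m$. Hence
\begin{equation}\label{eq:small}
\rho m/w\le N^{-1},\qquad\kappa\rho m^2/w\le(r_0N)^{-1}.
\end{equation}
Moreover, \eqref{eq:d} applies where $w<1$, so that
\begin{equation}\label{eq:gain}
w-\tfrac\kappa2\bz\cdot\nabla w\ge\min\{1,\alpha/(2r_0)\}\qquad\text{a.e. in }\O .
\end{equation}

For $u\in V_h$ let $v=\pi_h(wu)$, $\xi_0=v-wu$ and $\xi_1=\nabla v-w\nabla u$. If $w_T$ is a value of $w$ on the element $T$, then $v-w_Tu=\pi_h((w-w_T)u)$ on $T$. Inverse estimates give $|\xi_0|+h|\xi_1|\lesssim m\|u\|_T$ on $T$, and \eqref{eq:small} implies
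\begin{equation}\label{eq:super}
\|\xi_0/w\|^2+\kappa(\eps+h)\sum_{T\in\cT_h}\sup_T\frac{\xi_0^2+h^2|\xi_1|^2}{w}\lesssim N^{-1}\|u\|^2 .
\end{equation}
In particular $\trinorm{v}_{w,*}\lesssim\trinorm{u}_w$.

We insert $v=wu+\xi_0$ and $\nabla v=w\nabla u+\xi_1$ into $\cA_h(u,v)$. By \eqref{eq:sip}, \eqref{eq:arw} and \eqref{eq:gain}, the terms without $\xi_0$ and $\xi_1$ add up to at least $c\trinorm{u}_w^2$. Since $\xi_0$ is orthogonal to $V_h$, we may subtract from $\bz$ its elementwise mean and use an inverse estimate to get $|(u+\kappa\bz\cdot\nabla u+\kappa\gamma u,\xi_0)|\lesssim\|u\|\|\xi_0\|$. By the Cauchy--Schwarz inequality, the discrete trace inequality and \eqref{eq:super}, the other terms are at most $CN^{-1/2}|u|_w\|u\|$. Thus $\cA_h(u,v)\ge(c-CN^{-1/2})\trinorm{u}_w^2$, with $c$ and $C$ independent of $N$, and we fix $N$ accordingly.

For $u\in\Ho$ we take $v=wu$. All jumps vanish, $\xi_0=0$, and $\xi_1=u\nabla w$ satisfies $\kappa\eps\|w^{-1/2}\xi_1\|^2\lesssim N^{-1}\|u\|^2$ by \eqref{eq:small}. The same conclusion follows.
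\end{proof}

\begin{lemma}\label{lem:bound}
Let $w=w^+_\rho$ with $\rho\ge h$, $u\in H^2(\O)\cap\Ho$ and $v\in V_h$. Let $D$ be the union of the elements on which $v\ne0$ and of their edge neighbors. Then
\begin{equation*}
\kappa|a_h(u-\pi_hu,v)|\lesssim\kappa^{1/2}(\eps+h)^{1/2}h\,\|w^{1/2}D^2u\|_D\,\trinorm{v}_{w,*}.
\end{equation*}
\end{lemma}

\begin{proof}
On each element, $\eta=u-\pi_hu$ satisfies
\begin{equation}\label{eq:approx}
\|\eta\|_T+h\|\nabla\eta\|_T+h^{1/2}\|\eta\|_{\partial T}+h^{3/2}\|\nabla\eta\|_{\partial T}\lesssim h^2\|D^2u\|_T .
\end{equation}
As $w$ varies by at most a factor of two on $T$, the diffusive part is at most $C(\kappa\eps)^{1/2}h\|w^{1/2}D^2u\|_D|v|_{1/w}$. We write the convective part in its transposed form. Its edge terms are integrals of $\kappa(\bz\cdot\bn)[v]$ against traces of $\eta$, so they are at most $C\kappa^{1/2}h^{3/2}\|w^{1/2}D^2u\|_D|v|_{1/w}$. Its volume term is $\kappa(\eta,-\bz\cdot\nabla v+\gamma^*v)$. After subtracting the elementwise mean of $\bz$, we bound it by $C\kappa\sum_T\|\eta\|_T\|v\|_T\lesssim\kappa h^2\|wD^2u\|_D\|v/w\|$. The claim follows since $\kappa,h,w\le1$.
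\end{proof}

\subsection{Properties of $\cB_h$}

The identity \eqref{eq:coer} also holds for $\cB_h$ and $a_h$. By \eqref{eq:sip} and \eqref{eq:arw} with $w=1$, the problem \eqref{eq:dg} is uniquely solvable, and
\begin{equation}\label{eq:stab}
\trinorm{U}+\trinorm{U_h}\lesssim\|F\| .
\end{equation}
This reduces the comparison with $U_\nu$ to two scalar problems, with no loss in $\beta$.

\begin{lemma}\label{lem:reduce}
Define $\hat U_h=(\hat p_h,\hat y_h)\in V_h^2$ by
\begin{equation*}
\cA_h(q,\hat p_h)=(p_\nu+f+y_\nu,q),\qquad\cA_h(\hat y_h,z)=(y_\nu+g-p_\nu,z)\qquad\forall q,z\in V_h,
\end{equation*}
and define $\hat U=(\hat p,\hat y)$ in the same way with $\Ho$ and $\cA$. Then
\begin{equation*}
\trinorm{U_h-U_\nu}\lesssim\trinorm{\hat U_h-U_\nu},\qquad\trinorm{U-U_\nu}\lesssim\trinorm{\hat U-U_\nu}.
\end{equation*}
\end{lemma}

\begin{proof}
With $(e_p,e_y)=\hat U_h-U_\nu$, the definitions give
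\begin{equation*}
\cB_h(U_h-\hat U_h,(q,z))=(e_p+e_y,q)+(e_y-e_p,z)\qquad\forall(q,z)\in V_h^2 .
\end{equation*}
The first estimate follows from \eqref{eq:stab} and the triangle inequality. The second is proved in the same way.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

We compare both $U$ and $U_h$ with $U_\nu$, where the auxiliary diffusion $\nu$ is defined by
\begin{equation}\label{eq:ell}
\ell=\max\{h,\beta^{1/8}h^{3/4}\},\qquad\delta=\max\{\ell,(\kappa\eps)^{1/2}\},\qquad\nu=\delta^2/\kappa .
\end{equation}
It enters only the analysis. We have $\nu\ge\eps$ and $h\le\delta\le1$, so Theorem \ref{thm:reg} applies. Let
\begin{equation*}
\lambda^2=h^2(\nu+h)/\nu=h^2+\kappa h^3/\delta^2 .
\end{equation*}
Since $\ell^4=\max\{h^4,\kappa h^3\}$, we have $\delta=\ell\le\lambda$ whenever $\nu>\eps$. Thus in all cases
\begin{equation}\label{eq:lambda}
h\le\lambda\le\sqrt2\,\ell,\qquad\kappa(\nu-\eps)\le\lambda\delta,\qquad\kappa^{1/2}(\eps+h)^{1/2}h\le\lambda\delta .
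\end{equation}
In the next three lemmas $F\in[H^1(\O)]^2$, and $\cN$ is given by \eqref{eq:N}.

\begin{lemma}\label{lem:visc}
We have $\trinorm{U-U_\nu}\lesssim\lambda\cN$.
\end{lemma}

\begin{proof}
By \eqref{eq:sy}, $\cA(\hat y-y_\nu,z)=-\kappa(\nu-\eps)(\Delta y_\nu,z)$ for $z\in\Ho$. Lemma \ref{lem:infsup} with $\rho=\nu$ and \eqref{eq:lambda} give
\begin{equation*}
\trinorm{\hat y-y_\nu}_{w_0^+}\lesssim\lambda\delta\|w^+_\nu\Delta y_\nu\|.
\end{equation*}
Where $d_++\nu\ge h$ we have $\vartheta_+\ge\frac14$. Elsewhere $\vartheta_+\ge(d_++\nu)\nu/(4h^2)\ge(d_++\nu)/(4\kappa)$. Hence $w^+_\nu\lesssim\vartheta_+$, and \eqref{eq:reg} yields $\delta\|w^+_\nu\Delta y_\nu\|\lesssim\cN$. The same argument applies to $\hat p$, and Lemma \ref{lem:reduce} completes the proof.
\end{proof}

\begin{lemma}\label{lem:strip}
If $\nu<h$, then on the strip $B=\{x\in\O:d_+(x)<4h\}$ we have
\begin{equation*}
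\|y_\nu\|_B^2+\nu\int_Bd_+|\nabla y_\nu|^2\lesssim\lambda^2\cN^2 .
\end{equation*}
\end{lemma}

\begin{proof}
In $B$ we have $\nu d_+\le(d_++\nu)^2\le36h^2\vartheta_+$, so \eqref{eq:reg} bounds the second term. For the first, extend $y_\nu$ by zero. The strip is covered by the sets
\begin{equation*}
B_j=\{x\in\mathbb{R}^2:\ 0<d_j(x)<4h,\ d_j(x)\le d_i(x)\text{ for all }i\},
\end{equation*}
where $i$ and $j$ run over the sides in $\Gamma_+$. On $B_j\cap\O$ we have $d_+=d_j$. In the direction $\bn_j$ no $d_i$ decreases faster than $d_j$. Hence $B_j$ is a union of normal segments $J$ of length at most $4h$, each ending on the line $d_j=0$, where $y_\nu$ vanishes. On almost every such segment,
\begin{equation*}
\int_Jy_\nu^2\le4h\Big(\int_J|\nabla y_\nu|\Big)^2\le\frac{4h}\nu\int_J(d_j+\nu)^2|\nabla y_\nu|^2 .
\end{equation*}
Integrating over the segments gives $\|y_\nu\|_B^2\lesssim(h^3/\nu)\cN^2\le\lambda^2\cN^2$.
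\end{proof}

\begin{lemma}\label{lem:disc}
We have $\trinorm{U_h-U_\nu}\lesssim\lambda\cN$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:reduce} and symmetry, it suffices to bound $\pi_hy_\nu-\hat y_h$ and $y_\nu-\pi_hy_\nu$ in the norm $\trinorm{\cdot}_{w_0^+}$. Let $w=w^+_{h+\nu}$. Let $\O^\circ=\O$ if $\nu\ge h$, and $\O^\circ=\{d_+\ge h\}$ otherwise. On $\O^\circ$ we have $\vartheta_+\ge\frac14$ and $w\le2w^+_\nu$. Therefore
\begin{equation}\label{eq:good}
\|\nabla y_\nu\|_{\O^\circ}+\delta\|w^{1/2}D^2y_\nu\|_{\O^\circ}\lesssim\cN .
\end{equation}
If $\nu<h$, then $\eps<h$, $w\lesssim h/\kappa$ on $B$, and $h<\kappa$ because $h^2\le\kappa\nu$.

By \eqref{eq:sy} and \eqref{eq:consist}, the residual $R(v)=\cA_h(\pi_hy_\nu-\hat y_h,v)$, $v\in V_h$, can be written in two ways:
\begin{align}
R(v)&=\kappa a_h(\pi_hy_\nu,v)-(g-p_\nu,v)\label{eq:R1}\\
&=\kappa a_h(\pi_hy_\nu-y_\nu,v)+\kappa(\nu-\eps)(\Delta y_\nu,v).\label{eq:R2}
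\end{align}
We split $v=v_1+v_2$. If $\nu\ge h$, let $v_1=0$. If $\nu<h$, let $v_1=v$ on the elements that meet $\{d_+<2h\}$ and $v_1=0$ elsewhere. These elements and their neighbors lie in $B$. By inverse estimates,
\begin{equation*}
\|v_1\|\lesssim\frac h\kappa\|v/w\|,\qquad|v_1|_{1/w}^2\lesssim\frac\kappa h\|w^{-1/2}v_1\|^2\lesssim\|v/w\|^2 .
\end{equation*}
In particular $\trinorm{v_2}_{w,*}\lesssim\trinorm{v}_{w,*}$. For $\nu<h$ we also have $\lambda^2\cN^2\ge hK^2/(2\kappa)$. Hence \eqref{eq:R1}, inverse estimates, \eqref{eq:en2} and Lemma \ref{lem:strip} give
\begin{equation*}
|R(v_1)|\lesssim\Big(\frac\kappa h\|y_\nu\|_B+K\Big)\|v_1\|\lesssim\Big(\|y_\nu\|_B+\frac h\kappa K\Big)\|v/w\|\lesssim\lambda\cN\trinorm{v}_{w,*}.
\end{equation*}
The elements on which $v_2\neq0$ and their neighbors lie in $\O^\circ$. By \eqref{eq:R2}, Lemma \ref{lem:bound}, \eqref{eq:lambda} and \eqref{eq:good},
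\begin{equation*}
|R(v_2)|\lesssim\lambda\delta\|w^{1/2}D^2y_\nu\|_{\O^\circ}\trinorm{v_2}_{w,*}\lesssim\lambda\cN\trinorm{v}_{w,*}.
\end{equation*}
Lemma \ref{lem:infsup} now yields $\trinorm{\pi_hy_\nu-\hat y_h}_w\lesssim\lambda\cN$, which suffices since $w_0^+\le w$.

It remains to estimate $\trinorm{y_\nu-\pi_hy_\nu}^2_{w_0^+}$. Consider first the elements contained in $\O^\circ$ and the edges that belong only to such elements. By $\|y_\nu-\pi_hy_\nu\|_T\lesssim h\|\nabla y_\nu\|_T$ and \eqref{eq:approx}, their contribution is at most a multiple of
\begin{equation*}
h^2\|\nabla y_\nu\|_{\O^\circ}^2+\kappa(\eps+h)h^2\|w^{1/2}D^2y_\nu\|_{\O^\circ}^2\lesssim\lambda^2\cN^2 .
\end{equation*}
Other elements exist only if $\nu<h$, and they lie in $B$ together with their neighbors. There we use $[y_\nu]=0$, $\kappa w_0^+\lesssim d_+\lesssim h$ and inverse estimates for $\pi_hy_\nu$. The remaining contribution is then at most a multiple of $\|y_\nu\|_B^2+\eps\int_Bd_+|\nabla y_\nu|^2$, and Lemma \ref{lem:strip} applies.
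\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)} and $\eps,\beta\in(0,1]$, and let the mesh and the penalty parameter be as in Section \ref{sec:disc}. Let $U$ and $U_h$ solve \eqref{eq:sys} and \eqref{eq:dg}, and let $\ell=\max\{h,\beta^{1/8}h^{3/4}\}$.

{\rm(a)} If $F\in[H^1(\O)]^2$, then
\begin{equation}\label{eq:main}
\trinorm{U-U_h}\lesssim\frac{h\,\|F\|_1}{\big(h+\min\{\eps,\beta^{1/4}\eps^{1/2}\}\big)^{1/2}}+\frac{\beta^{1/4}h^{3/2}\,\|F\|_{\Gamma_0}}{\big(\ell+\beta^{1/4}\eps^{1/2}\big)^{3/2}} .
\end{equation}
In particular,
\begin{equation}\label{eq:uniform}
\trinorm{U-U_h}\lesssim h^{1/2}\|F\|_1+\beta^{1/16}h^{3/8}\|F\|_{\Gamma_0}.
\end{equation}

{\rm(b)} If $F\in[L_2(\O)]^2$, $0<s\le\frac12$ and $K(t,F)\le M_Ft^s$ for $0<t\le2$, then
\begin{equation}\label{eq:rough}
\trinorm{U-U_h}\lesssim M_F\,\ell^s .
\end{equation}
The constants are independent of $\eps$, $\beta$, $h$ and $F$.
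\end{theorem}

\begin{proof}
For $F\in[H^1(\O)]^2$, Lemmas \ref{lem:visc} and \ref{lem:disc} give
\begin{equation}\label{eq:master}
\trinorm{U-U_h}^2\lesssim\lambda^2\|F\|_1^2+\frac{\lambda^2}\delta\|F\|_{\Gamma_0}^2+\frac{h^2}{\nu+h}\Big(\|F\|_{\partial\O}^2+\frac{K(\kappa+\delta,F)^2}\kappa\Big).
\end{equation}
We have $\lambda^2\le2h^2$ if $\nu\ge h$, and $\lambda^2\le2h\le4h^2/(\nu+h)$ if $\nu<h$. Moreover $\delta/(\kappa(\nu+h))\le1/\delta$. By \eqref{eq:KH1} and the trace theorem, the right-hand side of \eqref{eq:master} is thus at most a multiple of
\begin{equation*}
\Big(\frac{h^2}{\nu+h}+\frac{h^2}\delta\Big)\|F\|_1^2+\frac{\kappa h^3}{\delta^3}\|F\|_{\Gamma_0}^2 .
\end{equation*}
In view of \eqref{eq:ell}, this proves \eqref{eq:main}. The bound \eqref{eq:uniform} follows from $\ell\ge\beta^{1/8}h^{3/4}$.

For (b), choose $W\in[\Ho]^2$ with $\|F-W\|+\ell\|W\|_1\le2M_F\ell^s$. By \eqref{eq:stab}, the error for the data $F-W$ is at most $CM_F\ell^s$. For the data $W$ we use \eqref{eq:master}, in which the boundary norms now vanish. Since $\ell\le\delta$, we have $K(\kappa+\delta,W)\le3M_F(\kappa+\delta)^s$. Also $\kappa(\nu+h)=\delta^2+\kappa h\ge h(\kappa+\delta)$. The squared error for $W$ is therefore at most a multiple of
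\begin{equation*}
M_F^2\ell^{2s}+M_F^2h(\kappa+\delta)^{2s-1}\le M_F^2(\ell^{2s}+h^{2s}).\qedhere
\end{equation*}
\end{proof}

\begin{remark}
Part (b) applies to $F\in[H^s(\O)]^2$ for $s<\frac12$, since $H^s(\O)$ is then the interpolation space of order $s$ between $L_2(\O)$ and $\Ho$. It applies with $s=\frac12$ to bounded data of bounded variation, as one sees by setting $F$ to zero in $\O_{2t}$ and mollifying at scale $t$. Piecewise smooth desired states with jumps across Lipschitz curves thus give the order $h^{1/2}+\beta^{1/16}h^{3/8}$. For arbitrary $F\in[L_2(\O)]^2$, density, \eqref{eq:stab} and \eqref{eq:uniform} show that the error tends to zero uniformly in the admissible $\eps$ and $\beta$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

In this section $F=(-1,0)$, which corresponds to $y_d=1$, and $\delta$ stands for $(\kappa\eps)^{1/2}$. Except in Remark \ref{rem:half}, we take
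\begin{equation}\label{eq:model}
\O=(0,1)^2,\qquad\bz=(1,0)^t,\qquad\gamma\ge0\ \text{constant}.
\end{equation}
The solution has a layer of width $\delta$ along $x_2=0$. We will show that the discrete solution is, on average in $x_1$, almost affine in $x_2$ at scales below $\ell$, provided that
\begin{equation}\label{eq:trans}
|\bz\cdot\bn|\ge c_0>0\qquad\text{on every interior edge.}
\end{equation}
Constants may now depend on $c_0$. To construct such meshes, take the grid points $(i/k,j/k)$, move those with $0<j<k$ vertically by $(-1)^i/(4k)$, and cut each quadrilateral along a diagonal. Every interior edge is then vertical or has a slope of modulus at least $\frac12$.

Fix $\varphi\in C_c^\infty(\frac14,\frac34)$ with $\int\varphi=1$. The vector function $\Psi=(\delta^2\varphi''-\kappa\varphi'-\kappa\gamma\varphi,\ \varphi)$ is bounded uniformly in $\eps$ and $\beta$. For a measurable set $E\subset(0,1)$ and $V\in[L_2(\O)]^2$ let
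\begin{equation*}
(\cZ_EV)(x_2)=\int_EV(x_1,x_2)\cdot\Psi(x_1)\,dx_1 .
\end{equation*}
Then $\|\cZ_EV\|_{(0,1)}\lesssim\|V\|$. Let $\Pi_L$ be the $L_2(0,L)$ projection onto affine functions.

\begin{lemma}\label{lem:layer}
There are constants $c_1>0$ and $M\ge2$ such that, if $L:=M\delta\le1$ and $|E|\ge1-c_1$, then
\begin{equation}\label{eq:layer}
\|(I-\Pi_L)\cZ_EU\|_{(0,L)}\gtrsim L^{1/2}.
\end{equation}
Moreover, $\|U\|_D^2+\delta^2\|\nabla U\|_D^2\lesssim L$ for $D=\O\cap\{x_2\le3L\}$.
\end{lemma}

\begin{proof}
Let $U^\circ(x_1)\in[H^1_0(0,1)]^2$ solve the one-dimensional version of \eqref{eq:sys}. As in \eqref{eq:en1}, $\|U^\circ\|_{(0,1)}+\delta\|(U^\circ)'\|_{(0,1)}\lesssim1$. Testing with $(\varphi,0)$ gives $\int_0^1U^\circ\cdot\Psi=1$. Hence $z_0:=\int_EU^\circ\cdot\Psi\ge\frac12$ if $c_1$ is small enough.

With $\eta(x_2)=\min\{1,x_2/\delta,(1-x_2)/\delta\}$ we have, for $V\in[\Ho]^2$,
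\begin{equation*}
\cB_\eps(U-\eta U^\circ,V)=((1-\eta)F,V)-\delta^2(\eta'U^\circ,\partial_2V).
\end{equation*}
By \eqref{eq:coer}, $\|U-\eta U^\circ\|+\delta\|\nabla(U-\eta U^\circ)\|\lesssim\delta^{1/2}$. This implies the last assertion. It also shows that $Z=z_0-\cZ_EU$ satisfies
\begin{equation*}
Z(0)\ge\tfrac12,\qquad\|Z\|_{(0,1)}+\delta\|Z'\|_{(0,1)}\lesssim\delta^{1/2}.
\end{equation*}
Thus $Z(x_2)\ge\frac12-C(x_2/\delta)^{1/2}\ge\frac14$ on an interval $(0,c\delta)$ with $c\le1$. On the other hand, $|\Pi_LZ|\le2L^{-1/2}\|Z\|_{(0,L)}\le CM^{-1/2}\le\frac18$ for a sufficiently large $M$. Hence $|(I-\Pi_L)\cZ_EU|=|(I-\Pi_L)Z|\ge\frac18$ on $(0,c\delta)$, which proves \eqref{eq:layer}.
\end{proof}

\begin{lemma}\label{lem:lock}
Assume \eqref{eq:trans}, $h\le\kappa$ and $h\le L=M\delta\le\ell$, with $h$ sufficiently small. Then, for $E=(0,1)$,
\begin{equation*}
\|(I-\Pi_L)\cZ_EU_h\|_{(0,L)}\lesssim L^2\ell^{-3/2}.
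\end{equation*}
\end{lemma}

\begin{proof}
We have $\ell^4=\kappa h^3$ and $\eps\le\ell^2/\kappa\le h$. Let $D_0=[\frac14,\frac34]\times[0,L]$, and for $i=1,2$ let $D_i$ be the union of the closed elements that meet $D_{i-1}$. For $h\le\frac1{16}$ we have $D_2\subset[\frac18,\frac78]\times[0,3L]$, where $w_0^\pm\ge\frac18$. By \eqref{eq:uniform}, $\trinorm{U-U_h}^2\lesssim\ell$. With Lemma \ref{lem:layer} this gives
\begin{equation}\label{eq:local}
\|U_h\|_{D_2}^2+\kappa\eps\|\nabla U_h\|_{D_2}^2+\kappa\sum_{e\subset D_1}\int_e\Big(\frac\eps{h_e}+|\bz\cdot\bn|\Big)|[U_h]|^2\lesssim\ell .
\end{equation}
Let $z=\partial_1y_h$ in $D_1$ and $z=0$ elsewhere. We insert $z\in V_h$ into $\kappa a_h(y_h,z)=-(p_h,z)$ and estimate all terms other than $\kappa(\partial_1y_h,z)$ by inverse estimates and \eqref{eq:local}. Since $\eps\le h\le\kappa$,
\begin{equation*}
\kappa\|z\|^2\lesssim\ell^{1/2}\Big(1+\frac{\kappa^{1/2}}{h^{1/2}}+\frac{(\kappa\eps)^{1/2}}h\Big)\|z\|\lesssim\Big(\frac{\kappa\ell}h\Big)^{1/2}\|z\| .
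\end{equation*}
The same argument applies to $p_h$. Hence $\|\partial_1U_h\|_{D_1}^2\lesssim\ell/(\kappa h)$.

Let $\cE_0$ be the set of interior edges that meet $D_0$. By \eqref{eq:trans}, on such an edge $|[\nabla U_h]|\lesssim|[\partial_1U_h]|+|\partial_\tau[U_h]|$, where $\partial_\tau$ is the derivative along the edge. Inverse estimates, \eqref{eq:trans} and \eqref{eq:local} yield
\begin{equation}\label{eq:hess}
\sum_{e\in\cE_0}\Big(\frac1h\|[\nabla U_h]\|_e^2+\frac1{h^3}\|[U_h]\|_e^2\Big)\lesssim\frac{\|\partial_1U_h\|_{D_1}^2}{h^2}+\frac\ell{\kappa h^3}\lesssim\ell^{-3}.
\end{equation}

Define $\xi$ on $(0,L)$ by $\xi''=(I-\Pi_L)\cZ_EU_h$ and $\xi(0)=\xi'(0)=0$. Since $\xi''$ is orthogonal to affine functions, $\xi(L)=\xi'(L)=0$, and we extend $\xi$ by zero. Two elementwise integrations by parts give
\begin{equation*}
\|\xi''\|_{(0,L)}^2=\int_\O U_h\cdot\Psi(x_1)\,\xi''(x_2)=\sum_{e\in\cE_0}\int_en_2\,\Psi\cdot\big([U_h]\xi'-[\partial_2U_h]\xi\big).
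\end{equation*}
We have $|\xi|+h|\xi'|\lesssim L^{3/2}\|\xi''\|_{(0,L)}$, and the edges in $\cE_0$ have total length at most $CL/h$. By the Cauchy--Schwarz inequality and \eqref{eq:hess}, the right-hand side is at most $CL^2\ell^{-3/2}\|\xi''\|_{(0,L)}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider \eqref{eq:model} with $y_d=1$, on meshes as in Section \ref{sec:disc} that satisfy \eqref{eq:trans}. For all sufficiently small $h$ and all $\beta\in[h^4,1]$,
\begin{equation*}
\sup_{0<\eps\le1}\|U-U_h\|\approx\sup_{0<\eps\le1}\trinorm{U-U_h}\approx h^{1/2}+\beta^{1/16}h^{3/8}.
\end{equation*}
\end{theorem}

\begin{proof}
In view of \eqref{eq:uniform}, we need to find $\eps\le1$ with $\|U-U_h\|\gtrsim\ell^{1/2}$. Given $L\le\ell$, we take $\eps=L^2/(M^2\kappa)$, so that $L=M\delta$. Then $\eps\le1$, because $\kappa\ge h^2$ implies $\ell^2\le\kappa$. By Lemma \ref{lem:layer}, for $|E|\ge1-c_1$,
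\begin{equation}\label{eq:gap}
C\|U-U_h\|\ge cL^{1/2}-\|(I-\Pi_L)\cZ_EU_h\|_{(0,L)} .
\end{equation}

Let $\theta\in(0,1)$ be a small constant, and suppose first that $\theta\ell\ge h$. Then $\kappa\ge h$. We choose $L=\theta\ell$ and $E=(0,1)$. By Lemma \ref{lem:lock}, the last term in \eqref{eq:gap} is at most $C\theta^{3/2}L^{1/2}$, with $C$ independent of $\theta$. We fix $\theta$ so that this is at most $cL^{1/2}/2$, and the claim follows.

If $\theta\ell<h$, then $\ell\approx h$. Let $E$ consist of those $x_1\in(0,1)$ for which $(x_1,0)$ has distance at least $c_2h$ from every mesh vertex on the side $x_2=0$. For small $c_2$ we have $|E|\ge1-c_1$. By shape regularity there is $c_3\in(0,1]$ such that each segment $\{x_1\}\times(0,c_3h)$ with $x_1\in E$ lies in a single element. For $L=c_3h$, the function $\cZ_EU_h$ is then affine on $(0,L)$, and the last term in \eqref{eq:gap} vanishes.
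\end{proof}

\begin{remark}\label{rem:half}
The term $h^{1/2}$ cannot be improved uniformly in $(\eps,\beta)$ for any admissible $\O$, $\bz$, $\gamma$ and meshes, even if $\Gamma_0=\emptyset$. Take $\eps=1$ and $\beta=(\theta h)^4$ with $\theta$ small, so that $\kappa\le\delta=\theta h$. By \eqref{eq:en2} and \eqref{eq:KH1}, $\|y-1\|+\delta\|\nabla y\|\lesssim\delta^{1/2}$. Since $\|y\|_{\O_t}\lesssim t\|\nabla y\|$, we get $\|y-1\|_{\O_t}\gtrsim\delta^{1/2}$ for $t=c\delta$ with a small $c$ independent of $\theta$. For any $v\in V_h$, an inverse estimate gives
\begin{equation*}
\|v-1\|_{\O_t}\lesssim(t/h)^{1/2}\|v-1\|\lesssim\theta^{1/2}\big(\|y-v\|+\delta^{1/2}\big).
\end{equation*}
For a sufficiently small fixed $\theta$, the triangle inequality yields $\|y-v\|\gtrsim h^{1/2}$.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

Under (A1)--(A3), the upwind DG method for \eqref{eq:ocp} converges on the whole domain, uniformly in $\eps$ and $\beta$. For $H^1$ data the uniform order is $\frac12$ if the data vanish on the characteristic sides. Otherwise it can drop to $\frac38$. For $\beta=1$ the loss in Theorem \ref{thm:lower} occurs at $\eps\approx h^{3/2}$, where the characteristic layer is already many elements wide.

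The proofs in Sections \ref{sec:disc} and \ref{sec:conv} apply without change to any fixed polynomial degree, but the lower bound of order $\frac38$ is specific to linear elements. We have not treated fields for which $\bz\cdot\bn$ has isolated zeros on a side, stagnation points outside the range of (A3), or control constraints. The question raised in \cite{LS} about the robustness of the multigrid preconditioner is not addressed here.

\end{document}
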